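# A Short Proof of Completeness for Anticipating Oblivious Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the completeness theorem of Kalat, Sankaranarayanan and Trivedi. The theorem concerns an oblivious opponent whose policy-switching probabilities all exceed an explicit threshold. It states that their synthesis algorithm then returns a finite machine that tracks the exact belief to any prescribed accuracy. Our proof consists of one coordinatewise inequality and the pigeonhole principle, and it keeps the algorithm and the threshold unchanged. It also closes two gaps in the original argument. An example shows that the threshold cannot be lowered in general.

## 1 Introduction

*Information state machines* (ISMs) were introduced by Kalat, Sankaranarayanan and Trivedi [1] as a finite memory for playing stochastic games against an *oblivious* opponent. Such an opponent moves among finitely many known policies according to a hidden Markov chain. In rock-paper-scissors, for instance, the opponent might avoid scissors for a while and then switch to avoiding rock. Each observed move changes our belief about the current policy, and infinitely many beliefs may arise. An ISM approximates them using finitely many states.

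The main guarantee for the synthesis algorithm of [1] is its completeness theorem [1, Theorem 5]. If every switching probability exceeds a threshold $\kappa_{\max}$, the algorithm succeeds for every accuracy $\lambda>0$. The original proof passes through five lemmas. It uses induced matrix norms, a restricted belief simplex, minimal coverings by balls, and a contradiction argument about the first pair of nearby states.

**Contributions.**

1. *A short proof:* We bound the whole belief update in a single step, by estimating only the positive part of each coordinate difference. A triangle inequality and the pigeonhole principle then give the theorem (Section 5). No external result is used.
2. *The full simplex:* The algorithm's consistency test ranges over all nearby beliefs, whereas the contraction estimate in [1] covers only beliefs whose entries are bounded below. The derivation of that estimate also contains an invalid step (Remark 2). Our inequality holds wherever the update is defined.
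3. *Sharpness and robustness:* We exhibit a game in which $\kappa_{\max}$ cannot be replaced by any smaller number. We also derive the robustness theorem of [1], with a slightly better constant. Neither result is needed for the main proof.

**Related Work.** The plan of showing that updates contract, and hence that stored beliefs stay apart, is due to Kalat et al. [1]. We know of no other proof of their theorem.

The ideas inside our inequality are classical. Subtracting the least entry of a stochastic matrix goes back to Markov and Doeblin (see [2]), and computing total variation through positive parts is standard. Künsch [3,4] bounds the expansion of Bayes' rule by the largest likelihood divided by the normalizing constant; see Sprungk [5] for related estimates. Lemma 1 is the composition of the Doeblin and Künsch bounds, so we claim no novelty for the estimate itself. We prove it in one calculation and apply it with a lower bound on just one of the two beliefs.

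McDonald and Yüksel [6] prove contraction of filters in expectation, while the consistency test needs a bound for each observation. Chatterjee, Lurie et al. [7] construct finite belief monitors under mixing assumptions by storing a suffix of the history. Their construction does not address whether the algorithm of [1] succeeds.

## 2 Problem Definition

Let $S$ be the finite set of game states and $A^{(2)}$ the finite set of opponent actions. The opponent has policies $\pi_1,\dots,\pi_n$. For an *observation* $o=(s,a)$, let $\pi_i(o)$ be the probability that policy $\pi_i$ plays $a$ in state $s$. After each move, the opponent switches from $\pi_i$ to $\pi_j$ with probability $T_{ij}$, where $T$ is a row-stochastic matrix. The rewards and transitions of the game play no role in what follows.

Let $\Sigma'$ be the set of observations $o$ with $\pi_i(o)>0$ for some $i$. For $o\in\Sigma'$, put

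$$
\alpha_{\max}(o)=\max_i\pi_i(o),\qquad \alpha_{\rm sum}(o)=\sum_i\pi_i(o).
$$

The completeness theorem compares the two numbers

$$
t^*=\min_{i,j}T_{ij}\le \frac1n
\qquad\text{and}\qquad
\kappa_{\max}=\max_{o\in\Sigma'}\frac{\alpha_{\max}(o)}{\alpha_{\rm sum}(o)+n\,\alpha_{\max}(o)}>0 .
$$

## 3 Information State Machine and Consistency

We recall the definitions of [1]. A *belief* is a probability vector $\mathbf b\in\mathbb R^n$, and $\mathbf b_u$ denotes the uniform belief. Write $P(o\mid\mathbf b)=\sum_i\pi_i(o)b_i$. When this number is positive, the updated belief $\tau(\mathbf b,o)$ is given by

$$
\tau(\mathbf b,o)_j=\sum_i T_{ij}\,\frac{\pi_i(o)\,b_i}{P(o\mid\mathbf b)}. \tag{1}
$$

Thus $\tau(\mathbf b,o)$ is a convex combination of the rows of $T$. Iterating (1) along a sequence $\sigma$ of observations gives the *exact belief* $\tau(\mathbf b_u,\sigma)$.

As in [1], total variation is normalized as the $\ell_1$ distance. Let $x^+=\max(x,0)$. Since the entries of any two beliefs have the same sum,

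$$
\|\mathbf b-\mathbf c\|=\sum_i|b_i-c_i|=2\sum_i(b_i-c_i)^+. \tag{2}
$$

**Definition 1 (Consistent ISM).** An ISM is a finite deterministic automaton that reads observations. Each state $m$ carries a belief $\mathbf b(m)$, and the initial state $m_0$ carries $\mathbf b_u$. The ISM is *$\lambda$-consistent* if every observation sequence $\sigma$ of positive probability leads to a state $m$ with $\|\tau(\mathbf b_u,\sigma)-\mathbf b(m)\|\le\lambda$.

**Definition 2 (Edge Consistency).** Fix $\lambda>0$. For beliefs $\mathbf c,\mathbf d$, the triple $(\mathbf c,o,\mathbf d)$ is *consistent* if every belief $\mathbf b$ satisfies

$$
P(o\mid\mathbf b)>0\ \text{ and }\ \|\mathbf b-\mathbf c\|\le\lambda
\quad\Longrightarrow\quad
\|\tau(\mathbf b,o)-\mathbf d\|\le\lambda. \tag{3}
$$

## 4 Information State Machine Synthesis Algorithm

**Algorithm 1** (Kalat et al. [1]). Create $m_0$ with belief $\mathbf b_u$ and put it on a worklist. While the worklist is nonempty, remove a state $m$ and do the following for each $o\in\Sigma'$.

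1. Compute $\mathbf b'=\tau(\mathbf b(m),o)$. If $(\mathbf b(m),o,\mathbf b')$ is not consistent, stop with **FAIL**.
2. Find an existing state $\hat m$ whose belief is closest to $\mathbf b'$. If that belief is within $\lambda$ of $\mathbf b'$ and $(\mathbf b(m),o,\mathbf b(\hat m))$ is consistent, add the edge $m\xrightarrow{o}\hat m$.
3. Otherwise, create a state $m'$ with belief $\mathbf b'$, add the edge $m\xrightarrow{o}m'$, and put $m'$ on the worklist.

When the worklist is empty, return the machine.

The order of processing and the breaking of ties are arbitrary.

## 5 Completeness and Robustness

**Theorem 1** ([1, Theorem 5]). *Suppose $t^*>\kappa_{\max}$. For every $\lambda>0$, Algorithm 1 halts without failure and returns a finite $\lambda$-consistent ISM.*

We will show that any belief close enough to $\mathbf b'$ is a consistent target. This both rules out failure and keeps the states apart. The one estimate we need is the following. Its denominator is a *maximum*, so it suffices to control one of the two beliefs.

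**Lemma 1.** *If $p=P(o\mid\mathbf b)$ and $q=P(o\mid\mathbf c)$ are positive, then*

$$
\|\tau(\mathbf b,o)-\tau(\mathbf c,o)\|\le\frac{(1-nt^*)\,\alpha_{\max}(o)}{\max(p,q)}\,\|\mathbf b-\mathbf c\|.
$$

*Proof.* By symmetry, assume $p\ge q$. The weights $\pi_i(o)b_i/p$ and $\pi_i(o)c_i/q$ each sum to one, so subtracting $t^*$ from every $T_{ij}$ in (1) leaves the difference of the updates unchanged. Since $T_{ij}-t^*\ge0$ and $c_i/q\ge c_i/p$,

$$
\begin{aligned}
\tau(\mathbf b,o)_j-\tau(\mathbf c,o)_j
&=\sum_i (T_{ij}-t^*)\,\pi_i(o)\Big(\frac{b_i}{p}-\frac{c_i}{q}\Big)\\
&\le\frac{\alpha_{\max}(o)}{p}\sum_i (T_{ij}-t^*)\,(b_i-c_i)^+ .
\end{aligned}
$$

The last expression is nonnegative, so it also bounds the positive part of the left side. Sum over $j$, use $\sum_j(T_{ij}-t^*)=1-nt^*$, and apply (2) on both sides. ∎

*Proof of Theorem 1.* The hypothesis $t^*>\kappa_{\max}$ rearranges to

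$$
L:=\max_{o\in\Sigma'}\frac{(1-nt^*)\,\alpha_{\max}(o)}{t^*\,\alpha_{\rm sum}(o)}<1 .
$$

Put $\eta=(1-L)\lambda$, so that $0<\eta\le\lambda$.

Suppose the algorithm is processing $m$ and $o$. The belief $\mathbf b(m)$ is either uniform or a convex combination of rows of $T$, so its entries are at least $t^*$. Hence $P(o\mid\mathbf b(m))\ge t^*\alpha_{\rm sum}(o)>0$, and $\mathbf b'$ is defined. For any belief $\mathbf b$ with $P(o\mid\mathbf b)>0$ and $\|\mathbf b-\mathbf b(m)\|\le\lambda$, Lemma 1 gives $\|\tau(\mathbf b,o)-\mathbf b'\|\le L\lambda=\lambda-\eta$. By the triangle inequality,

$$
(\mathbf b(m),o,\mathbf d)\ \text{ is consistent whenever }\ \|\mathbf d-\mathbf b'\|\le\eta. \tag{4}
$$

(a) *No failure.* Take $\mathbf d=\mathbf b'$ in (4).

(b) *Termination.* If some stored belief is at distance less than $\eta$ from $\mathbf b'$, then so is the closest one, and step 2 accepts it by (4). The beliefs of distinct states are therefore at least $\eta$ apart. Two beliefs with the same integer vector $(\lfloor nb_i/\eta\rfloor)_{i=1}^n$ are less than $\eta$ apart. So at most $(1+n/\eta)^n$ states are created, and each is processed once.

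(c) *Consistency.* Every state of the returned machine has one outgoing edge for each $o\in\Sigma'$, and that edge satisfies (3). The exact and stored beliefs start out equal. By (3), each observation preserves the property that they are at most $\lambda$ apart. ∎

*Remark 1.* Step 2 searches all states created so far, as in the proof in [1]. The theorem also holds if it searches only the states already removed from the worklist. In that case, argument (b) separates each state from its ancestors in the tree formed by the edges of step 3. This tree then has bounded depth and at most $|\Sigma'|$ children per node, so it is finite.

*Remark 2.* The proof of [1, Lemma 5] replaces the two denominators $p,q$ by a common lower bound inside a difference. This amounts to asserting

$$
\sum_i\pi_i(o)\Big|\frac{b_i}{p}-\frac{c_i}{q}\Big|\le\frac{1}{t^*\alpha_{\rm sum}(o)}\sum_i\pi_i(o)\,|b_i-c_i|
$$

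for beliefs with entries at least $t^*$. For a counterexample, take the likelihoods $(\frac12,0,\frac12,\frac13)$ of "rock" in the running example of [1], with $t^*=\frac15$, $\mathbf b=\frac15(1,2,1,1)$ and $\mathbf c=\frac15(1,1,1,2)$. The left side is $\frac3{10}$ and the right side is $\frac14$. The conclusion of that lemma is nevertheless true, by Lemma 1.

*Example 1 (The threshold cannot be lowered).* Take one game state, four actions and four policies. Let $\pi_i$ play actions $i$ and $i+1$ (mod 4) with probability $\frac12$ each, so that $\kappa_{\max}=\frac16$. For $0<t<\frac16$, let $T$ have off-diagonal entries $t$ and diagonal entries $1-3t$. Then $t^*=t$, and we claim that Algorithm 1 fails whenever $0<\lambda\le2t$.

The four updates of $\mathbf b_u$ are the cyclic shifts of $\mathbf c=(t,t,\frac12-t,\frac12-t)$. Their distances from each other and from $\mathbf b_u$ are at least $1-4t>\lambda$. So all four become states, unless the algorithm has already failed. By symmetry, assume that $\mathbf c$ is processed next. Let $o$ be the observation shared by $\pi_1$ and $\pi_2$, and let $\mathbf b=\mathbf c+\frac\lambda2(1,-1,0,0)$. This is a belief at distance $\lambda$ from $\mathbf c$ with $P(o\mid\mathbf b)=P(o\mid\mathbf c)=t$, and

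$$
\|\tau(\mathbf b,o)-\tau(\mathbf c,o)\|=\frac{1-4t}{2t}\,\lambda>\lambda .
$$

Hence step 1 fails. Lemma 1 holds with equality here.

**Robustness:** The proof of [1, Theorem 6] also uses the step discussed in Remark 2, so we derive that theorem from Lemma 1 as well. Let $T_D$ be the switching matrix used to design the machine and $T_A$ the actual one. Assume that their least entries $t_d^*$ and $t_a^*$ are positive, and put

$$
\Delta=\max_i\sum_j|(T_A-T_D)_{ij}|,
\qquad
L'=\max_{o\in\Sigma'}\frac{\big(1-n\max(t_a^*,t_d^*)\big)\,\alpha_{\max}(o)}{\min(t_a^*,t_d^*)\,\alpha_{\rm sum}(o)} .
$$

**Theorem 2.** *If $L'<1$, an ISM that is $\lambda$-consistent for $T_D$ is $\big(\lambda+\frac{\Delta}{1-L'}\big)$-consistent for $T_A$.*

This parameter is at most the value $\frac{\lambda+\Delta}{1-L'}$ given in [1].

*Proof.* Both matrices are positive, so the same observation sequences have positive probability under each. It suffices to show that the two exact beliefs stay within $\Delta/(1-L')$ of each other. This claim is symmetric in the two matrices, so assume $t_a^*\ge t_d^*$.

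Let $\tau_A,\tau_D$ be the two updates, and let $\mathbf b,\mathbf c$ be the corresponding exact beliefs after some sequence. Their entries are at least $t_d^*$, and

$$
\begin{aligned}
\|\tau_A(\mathbf b,o)-\tau_D(\mathbf c,o)\|
&\le\|\tau_A(\mathbf b,o)-\tau_A(\mathbf c,o)\|+\|\tau_A(\mathbf c,o)-\tau_D(\mathbf c,o)\|\\
&\le L'\,\|\mathbf b-\mathbf c\|+\Delta .
\end{aligned}
$$

Here the first term is bounded by Lemma 1 for $T_A$, and the second is the norm of a convex combination of rows of $T_A-T_D$. The two beliefs start out equal, so the claim follows by induction. ∎

## 6 Conclusion

The completeness theorem of [1] follows from one inequality for the belief update and a pigeonhole count. The inequality needs a lower bound only at the belief stored in the machine, so it covers every belief examined by the consistency test. By Example 1, any weaker condition for success at all accuracies must use more information than the two numbers $t^*$ and $\kappa_{\max}$, except possibly in the boundary case $t^*=\kappa_{\max}$.
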